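# The Complexity of Quantified Maximum Constraint Satisfaction on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantified maximum constraint satisfaction problem, two players, Eve and Adam, assign variables in a prescribed order. Eve maximises a sum of local payoffs and Adam minimises it. The standard example is MAX-QSAT, which underlies the PSPACE lower bounds for maximum generalised reachability games. We determine the complexity of this problem for every finite set of rational-valued payoff functions on every finite domain, with unary weights and no hard constraints. The problem is in P, or it is complete for NP, coNP, $\Theta_2^p$ or PSPACE. All five cases occur, and they are told apart by decidable conditions. The dividing line is the order of play. If the order never affects the value, the game splits into two independent one-player problems. If it affects the value of even one instance, the problem is PSPACE-complete, and PSPACE-hard to approximate within a small constant error per constraint. On the Boolean domain this gives an explicit dichotomy between P and PSPACE-complete. As an application, we classify the corresponding games on graphs, whose payoffs depend on the set of visited vertices.

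## 1 Introduction

A system that cannot meet all of its objectives against a hostile environment should meet as many as it can. For reachability objectives this is the problem MaxGenReach of Bose, Hausmann, Paul, Schewe and Zhanabekova [1], in which Eve maximises the number of target sets visited in a game on a graph.

The PSPACE lower bounds for these games come from quantified formulas. The players choose truth values in order, and the target sets are the clauses [1, 6]. Counting target sets thus leads to MAX-QSAT, where Eve maximises the number of satisfied clauses. Counting changes the complexity sharply: quantified 2-CNF formulas can be evaluated in polynomial time, but their optimisation problem is PSPACE-complete [1]. Both [1] and its extended version [2] point to the complexity of restricted classes of MAX-QSAT as a gap in the literature.

The usual way to restrict a satisfiability problem is to fix a *language*, that is, the set of constraints that may be used. We classify all such restrictions. We allow any finite domain in place of the two truth values, and any rational-valued functions in place of clauses. We call the resulting problem $\mathsf{MaxQCSP}(\Gamma)$.

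**Our Contributions.** Throughout, languages are finite, payoffs are rational numbers, weights are given by repeating constraints, and the number of alternations is unbounded.

- We prove that $\mathsf{MaxQCSP}(\Gamma)$ is in P or complete for NP, coNP, $\Theta_2^p$ or PSPACE, and we give a decidable condition for each case (Theorem 3).
- We show that the PSPACE case consists of exactly the languages for which the order of play affects the value of some instance. For each of them, approximating the value within $\varepsilon$ times the number of constraints is PSPACE-hard for some $\varepsilon>0$.
- We make the Boolean case explicit. The problem is in P if all functions are non-decreasing, all are non-increasing, or all are sums of unary functions. Otherwise it is PSPACE-complete (Theorem 4).
- We classify games on graphs in which functions from a Boolean language are applied to the bits that record which vertices were visited (Theorem 5).

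**Related Works.** With one player, the Boolean maximisation problems were classified by Creignou and by Khanna and Sudan; see [5]. Thapper and Živný [10] classified rational-valued languages on all finite domains. Our theorem is the two-player counterpart of theirs, and we apply their result once the players have been separated. We also adapt two ideas from that setting. One is the use of cores to obtain constants and unary functions [7, 10]. The other is the connectivity of the two-element optimal sets of unary functions [10]. The new steps are to define cores with respect to two-player games, to saturate the constants of both players together, and to identify the splitting criterion.

Condon, Feigenbaum, Lund and Shor [4] proved that MAX-QSAT is PSPACE-hard to approximate. Hunt, Marathe and Stearns [8] studied its restrictions to fixed sets of relations by means of local reductions. We know of no earlier complete classification, even for the Boolean domain.

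When Eve must satisfy *all* constraints, we obtain the quantified constraint satisfaction problem. Its Boolean case is classified [5]. On larger domains it takes unexpected complexities, including $\Theta_2^p$ [15], and Zhuk [14] proved that it is either in $\Pi_2^p$ or PSPACE-complete. These results do not determine the optimisation problem, as 2-CNF formulas show, and we do not use them.

On graphs, maximising the number of visited target sets was also studied in [3, 9]. Wang, Wu, Schewe and Huang [13] treated the total weight of the visited vertices for non-negative weights. We use their theorem in Section 4.2.

## 2 Preliminaries

Let $D$ be a finite non-empty set. A *language* is a finite set $\Gamma$ of functions $f:D^r\to\mathbb Q$, of possibly different arities. An *instance* $I$ over $\Gamma$ consists of

- a sequence of distinct variables $v_1,\dots,v_n$, each owned by Eve or by Adam, and
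- a list of constraints $f(v_{i_1},\dots,v_{i_r})$ with $f\in\Gamma$.

Constraints may be repeated, and so may variables within a constraint. We write $|I|$ for the number of constraints. The owners assign values from $D$ to $v_1,\dots,v_n$ in this order, with perfect information. The *payoff* is the sum of the constraints. Eve maximises it, Adam minimises it, and $\mathrm{val}(I)$ is the value of this game.

> **MaxQCSP($\Gamma$):** Given an instance $I$ over $\Gamma$ and $k\in\mathbb Q$, is $\mathrm{val}(I)\ge k$?

We call $\Gamma$ *order-independent* if reordering the variables of an instance, keeping their owners, never changes its value. We call $\Gamma$ *gap-hard* if, for some $\varepsilon>0$, it is PSPACE-hard to distinguish $\mathrm{val}(I)\ge k$ from $\mathrm{val}(I)<k-\varepsilon|I|$.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. Let $\tau(G)$ be the size of a minimum vertex cover of a graph $G$. Deciding whether $\tau(G)\le\tau(H)$ is $\Theta_2^p$-complete [11, 12].

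**Sorted languages.** We need to record who owns each argument. A *sorted language* $\Delta$ on finite non-empty sets $(D_\exists,D_\forall)$ is a finite set of functions
$$f:D_\exists^p\times D_\forall^q\to\mathbb Q,\qquad p,q\ge0.$$
In a constraint $f(\bar x;\bar y)$, the variables $\bar x$ belong to Eve and range over $D_\exists$. The variables $\bar y$ belong to Adam and range over $D_\forall$.

We identify a language $\Gamma$ with the sorted language on $(D,D)$ that contains each $f\in\Gamma$ once for every way of distributing its arguments between the players. This does not change the instances. Every statement about one player has a *dual*, obtained by exchanging the players and negating the payoffs.

We write $\Delta|_{A,B}$ for the restriction of $\Delta$ to $A\subseteq D_\exists$ and $B\subseteq D_\forall$. We write $\Delta[P,Q]$ for the language of all functions obtained from $\Delta$ by fixing some of Eve's arguments to elements of $P$ and some of Adam's to elements of $Q$. Fixing no argument is allowed, so $\Delta\subseteq\Delta[P,Q]$.

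**Expressibility.** A function $g(\bar x;\bar y)$ is *expressible* over $\Delta$ if there are an integer $t>0$, a rational $c$, and an instance over $\Delta$ with distinguished variables $\bar x$ of Eve and $\bar y$ of Adam, with the following property. After setting $\bar x=\bar a$ and $\bar y=\bar b$, the game on the remaining variables has value $t\,g(\bar a;\bar b)+c$. We call this instance a *gadget* and its remaining variables *private*.

The expressible functions are closed under

- renaming or identifying variables with the same owner, and adding dummy variables;
- adding rational constants and taking non-negative rational combinations;
- maximising over a variable of Eve and minimising over a variable of Adam.

For combinations, take copies of the gadgets with disjoint private variables and play them one after another.

We use two known theorems.

**Theorem 1** ([4]). *There is $\varepsilon>0$ such that it is PSPACE-hard to distinguish true quantified 3-CNF formulas from those in which Adam can force more than an $\varepsilon$-fraction of the clauses to be false.*

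A *one-player language* is a sorted language in which Eve owns all arguments. We call a one-player language $\Lambda$ on $A$ *easy* if there is a probability distribution on commutative operations $\circ:A^2\to A$ such that
$$\mathbb E\,f(\bar a\circ\bar a')\ \ge\ \tfrac12\big(f(\bar a)+f(\bar a')\big)$$
for all $f\in\Lambda$ and all tuples $\bar a,\bar a'$, where $\circ$ acts coordinatewise. Such a distribution is known as a binary symmetric fractional polymorphism. If there is none, we call $\Lambda$ *hard*.

**Theorem 2** ([10], stated for maximisation). *Let $\Lambda$ be a one-player language on $A$. If $\Lambda$ is easy, the values of its instances can be computed in polynomial time. If $\Lambda$ is hard, there is $C\subseteq A$ such that the restriction $\Lambda'$ of $\Lambda$ to $C$ has the following properties.*

1. *Every instance has the same value over $\Lambda$ and over $\Lambda'$.*
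2. *Each $c\in C$ occurs in every optimal assignment of some instance over $\Lambda'$.*
3. *There are distinct $a,a'\in C$ and functions $u,g$ expressible over $\Lambda'[C,\emptyset]$ with $\arg\max u=\{a,a'\}$ and $g(a,a')=g(a',a)>g(a,a)=g(a',a')$.*

This combines Theorem 6 with Lemmas 1, 3 and 6 in the arXiv version of [10].

## 3 Solving Quantified Maximum Constraint Satisfaction

We first define the condition that separates the cases. A pair $(A,B)$ of non-empty subsets of $D$ *splits* $\Gamma$ if there are probability distributions $\mu$ on maps $\varphi:D\to A$ and $\nu$ on maps $\psi:D\to B$ such that every sorted function $f:D^p\times D^q\to\mathbb Q$ of $\Gamma$ satisfies the following.

- **(S1)** There are $f_\exists:A^p\to\mathbb Q$ and $f_\forall:B^q\to\mathbb Q$ with $f(\bar a;\bar b)=f_\exists(\bar a)+f_\forall(\bar b)$ on $A^p\times B^q$.
- **(S2)** $\mathbb E_{\varphi\sim\mu}\,f(\varphi(\bar d);\bar b)\ge f(\bar d;\bar b)$ for all $\bar d\in D^p$ and $\bar b\in B^q$.
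- **(S3)** $\mathbb E_{\psi\sim\nu}\,f(\bar a;\psi(\bar d))\le f(\bar a;\bar d)$ for all $\bar a\in A^p$ and $\bar d\in D^q$.

Informally, the players do not interact while Eve stays in $A$ and Adam stays in $B$, and neither gains by leaving alone. The sets $A$ and $B$ may overlap.

A splitting pair defines two one-player languages, $\Gamma_\exists=\{f_\exists\}$ on $A$ and $\Gamma_\forall=\{-f_\forall\}$ on $B$. Their functions are unique up to additive constants.

**Theorem 3.** *Let $\Gamma$ be a finite set of rational-valued functions on a finite domain.*

1. *Some pair splits $\Gamma$ if and only if $\Gamma$ is order-independent.*
2. *If no pair splits $\Gamma$, then $\mathsf{MaxQCSP}(\Gamma)$ is PSPACE-complete and $\Gamma$ is gap-hard.*
3. *If $(A,B)$ splits $\Gamma$, then $\mathsf{MaxQCSP}(\Gamma)$ has the following complexity.*

| | $\Gamma_\forall$ easy | $\Gamma_\forall$ hard |
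|---|---|---|
| $\Gamma_\exists$ easy | in P | coNP-complete |
| $\Gamma_\exists$ hard | NP-complete | $\Theta_2^p$-complete |

*All of these conditions are decidable from the tables of the functions in $\Gamma$.*

**Example 1.** Let $D=\{0,1,2,3\}$. Let $R(x,y)$ be $1$ if $\{x,y\}=\{0,1\}$ and $0$ otherwise. Let $S(x,y)$ be $0$ if $\{x,y\}=\{2,3\}$ and $1$ otherwise.

The sets $A=\{0,1\}$ and $B=\{2,3\}$ split $\{R,S\}$. The witnesses are the map $\varphi$ that fixes $A$ and sends $B$ to $0$, and the map $\psi$ that fixes $B$ and sends $A$ to $2$. The function $R$ gives Eve a maximum cut problem on $A$, and $S$ gives Adam one on $B$. Hence $\{R\}$, $\{S\}$ and $\{R,S\}$ yield problems complete for NP, coNP and $\Theta_2^p$, respectively.

The proof takes the rest of this section. Section 3.1 shows that the game of matching pennies is a source of PSPACE-hardness. Section 3.2 confines each player to a set of values that can all be named by constants. Section 3.3 shows that any interaction between the players on these sets yields matching pennies. Section 3.4 treats the languages without such an interaction.

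### 3.1 Simulations and Matching Pennies

We say that $\Delta$ *simulates* $\Delta'$ if there are a rational $\alpha>0$ and a polynomial-time map that takes each instance $I$ over $\Delta'$ to an instance $J$ over $\Delta$ and a rational $\beta$, such that
$$\mathrm{val}(J)=\alpha\,\mathrm{val}(I)+\beta\qquad\text{and}\qquad |J|=O(|I|).$$
We also require that reordering the variables of $I$ only reorders the variables of $J$ and leaves $\beta$ unchanged. This will be evident in all our constructions.

Simulation is transitive. If $\Delta$ simulates a gap-hard language, then $\Delta$ is gap-hard. If $\Delta$ simulates a language that is not order-independent, then $\Delta$ is not order-independent.

**Lemma 1.** *Let $\Delta'$ be a finite set of functions expressible over $\Delta$.*

1. *$\Delta$ simulates $\Delta'$.*
2. *Let $u$ and $w$ be expressible unary functions of a variable of Eve and of Adam, respectively. If $A=\arg\max u$ and $B=\arg\min w$, then $\Delta$ simulates $\Delta'|_{A,B}$.*

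*Proof.* (1) By taking copies, we may assume that all gadgets have the same factor $t$. Replace each constraint by its gadget, with fresh private variables placed at the end of the order. Once the original variables are assigned, the gadgets are independent games and their values add up.

(2) Normalise so that $\max u=\min w=0$. For $f\in\Delta'$, the function
$$f'(\bar x;\bar y)=f(\bar x;\bar y)+N\sum_i u(x_i)+N\sum_j w(y_j)$$
is expressible and agrees with $f$ on $A$ and $B$. Take an instance over the functions $f'$. If the constant $N$ is large enough, then changing a variable of Eve from a value outside $A$ to a value in $A$ decreases no constraint, whatever the other variables are. Since max and min are monotone, restricting this variable to $A$ preserves the value. The dual holds for Adam. We restrict the variables one at a time and apply (1). ∎

We use three sorted languages on $\{-1,1\}$.

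- $\mathsf{Pennies}$ contains only $xy$, where Eve owns $x$ and Adam owns $y$.
- $\mathsf{Cut}$ contains only $-xx'$, where Eve owns both variables.
- $\mathsf{Quad}$ contains $\pm v$ and $\pm vv'$ for all choices of owners.

Note that $\mathsf{Quad}$ expresses every rational polynomial of degree at most two.

**Lemma 2.** *$\mathsf{Cut}$ simulates the one-player part of $\mathsf{Quad}$. The language $\mathsf{Pennies}$ is gap-hard and not order-independent.*

*Proof.* Let $x,x',x''$ belong to Eve and $y,y'$ to Adam. The following identities show, in turn, that $\mathsf{Pennies}$ expresses all functions $\pm vv'$:
$$
\begin{aligned}
\min_y\,(xy+x'y)&=-1-xx', &\qquad \max_{x''}\,(-xx''-x'x'')&=1+xx',\\
\max_{x'}\,(-xx'+x'y)&=1-xy, & \max_x\,(xy\pm xy')&=1\pm yy'.
\end{aligned}
$$
To obtain the linear terms, add a new first variable $z$ of Eve and replace $\pm v$ by $\pm zv$. Negating all variables now preserves the payoff. So both choices of $z$ lead to games of the same value, and $z=1$ gives the original game. Thus $\mathsf{Pennies}$ simulates $\mathsf{Quad}$. The identity for $1+xx'$ and the same use of $z$ prove the claim about $\mathsf{Cut}$.

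Write the truth values of the literals of a clause as $\ell_i=(1\pm v_i)/2$. Put $s=(1+y)/2$ for a private variable $y$ of Adam. The truth value of the clause is
$$\min(1,\ell_1+\ell_2+\ell_3)=\min_y\big(1-s+s(\ell_1+\ell_2+\ell_3)\big),$$
which is expressible over $\mathsf{Quad}$. Gap-hardness follows from Theorem 1.

Finally, $\max_x\min_y xy=-1$ and $\min_y\max_x xy=1$. ∎

### 3.2 Cores and Constants

Let $\Delta$ be a sorted language. Let $\mathcal K$ be the set of expressible functions whose arguments all belong to Eve. Their gadgets may still contain private variables of both players, in any order.

A non-empty set $A\subseteq D_\exists$ is *sufficient* if every function in $\mathcal K$ attains its maximum at a tuple over $A$. An *Eve-core* is a sufficient set of minimum size. An *Adam-core* is defined dually.

**Example 2.** Let $f(v,v')$ be the truth value of $v\to v'$. Without Adam, Eve maximises every instance by playing $1$ throughout, so the one-player core has one element. With Adam, we can express $\min_y f(y,x)=x$ and $\min_y f(x,y)=1-x$. So the Eve-core is $\{0,1\}$.

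We regard an assignment to variables $(z_a)_{a\in A}$ as a map $A\to D_\exists$, and we write $\mathrm{id}$ for the assignment $z_a=a$.

**Lemma 3.** *Let $A$ be an Eve-core of $\Delta$. There is $h\in\mathcal K$ in the variables $(z_a)_{a\in A}$ such that*

1. *$\mathrm{id}$ maximises $h$;*
2. *every maximiser of $h$ is injective;*
3. *every $g\in\mathcal K$ in these variables is constant on $\arg\max h$.*

*Proof.* For each non-empty $A'\subseteq D_\exists$ with $|A'|<|A|$, choose a function in $\mathcal K$ that has no maximiser over $A'$. Let $g_0(x_1,\dots,x_n)$ be the sum of these functions on disjoint variables. If $|A|=1$, let $g_0(x_1)=0$. Every maximiser of $g_0$ has at least $|A|$ distinct entries.

Consider the functions in $\mathcal K$ in the variables $x_1,\dots,x_n$ whose maximisers all maximise $g_0$. Among them choose $g_1$ such that $M=\arg\max g_1$ is minimal under inclusion. Every $g\in\mathcal K$ in these variables is constant on $M$. Otherwise, for large $N$, the maximisers of $Ng_1+g$ would form a proper subset of $M$.

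Since $A$ is sufficient, $M$ contains a tuple $(a_1,\dots,a_n)$ over $A$. This tuple maximises $g_0$, so every element of $A$ occurs in it. Put
$$h(z)=g_1(z_{a_1},\dots,z_{a_n}).$$
Then $h(\mathrm{id})=\max g_1$, which gives (1). A map $\varphi$ maximises $h$ exactly when $(\varphi(a_1),\dots,\varphi(a_n))\in M$, which gives (2).

For (3), choose for each $a\in A$ an index $i(a)$ with $a_{i(a)}=a$. The function $\bar x\mapsto g\big((x_{i(a)})_{a\in A}\big)$ lies in $\mathcal K$, so it is constant on $M$. Hence $g(\varphi)=g(\mathrm{id})$ for every maximiser $\varphi$ of $h$. ∎

We cannot force Eve to play $\mathrm{id}$. However, property (3) says that no continuation of the game distinguishes $\mathrm{id}$ from the other maximisers of $h$, and this is enough to obtain constants.

**Lemma 4.** *If $A$ is an Eve-core of $\Delta$, then $\Delta$ simulates $\Delta[A,\emptyset]$. Dually, if $B$ is an Adam-core, then $\Delta$ simulates $\Delta[\emptyset,B]$.*

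*Proof.* Take $h$ from Lemma 3, and let $\rho$ bound $\max f-\min f$ for all $f\in\Delta$. Choose an integer $N>0$ such that $N(h(\mathrm{id})-h(\varphi))\ge\rho$ whenever $\varphi$ does not maximise $h$.

Let $I$ be an instance over $\Delta[A,\emptyset]$. Replace each constant $a$ by a new variable $z_a$ of Eve, and place these variables first. Let $g(z)$ be the value of the remaining game. Then $g\in\mathcal K$, we have $g(\mathrm{id})=\mathrm{val}(I)$, and any two values of $g$ differ by at most $\rho|I|$.

Now add $N|I|$ copies of the constraint $h(z)$. The value becomes
$$\max_z\big(N|I|\,h(z)+g(z)\big)=N|I|\,h(\mathrm{id})+\mathrm{val}(I).$$
Indeed, an assignment outside $\arg\max h$ is no better than $\mathrm{id}$ by the choice of $N$, and $g$ is constant on $\arg\max h$. Lemma 1 removes $h$ from the language. ∎

Adding constants for one player can change the cores of both, because new functions become expressible. We therefore add as many constants as possible before we choose the cores.

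**Lemma 5.** *For every language $\Gamma$ there are non-empty sets $A,B\subseteq D$ and a sorted language $\Delta\supseteq\Gamma$ on $(D,D)$, with $\Delta[A,B]=\Delta$, such that the following hold for $\Delta^*=\Delta|_{A,B}$.*

1. *Restricting Eve to $A$ and Adam to $B$ preserves the value of every instance over $\Delta$.*
2. *$\Gamma$ simulates $\Delta^*$.*
3. *For every $a\in A$, the language $\Delta^*$ expresses a unary function $u_a$ of a variable of Eve with $\arg\max u_a=\{a\}$. Dually, for every $b\in B$, it expresses a unary function $w_b$ of a variable of Adam with $\arg\min w_b=\{b\}$.*

*Proof.* Choose $P,Q\subseteq D$, maximal under componentwise inclusion, such that $\Gamma$ simulates $\Gamma[P,Q]$. Such a pair exists because $\Gamma[\emptyset,\emptyset]=\Gamma$. Put $\Delta=\Gamma[P,Q]$, and let $A$ be an Eve-core and $B$ an Adam-core of $\Delta$.

By Lemma 4, $\Gamma$ simulates $\Delta[A,\emptyset]=\Gamma[P\cup A,Q]$. Maximality gives $A\subseteq P$, and dually $B\subseteq Q$. Hence $\Delta[A,B]=\Delta$.

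(1) We use induction on the number of variables, the case of no variables being trivial. Suppose that Eve owns the first variable $x$ of $I$. The value of the rest of the game is an expressible function of $x$, so it attains its maximum in $A$. Thus
$$\mathrm{val}(I)=\max_{a\in A}\mathrm{val}(I[x:=a]).$$
Each $I[x:=a]$ is again an instance over $\Delta$, so the induction hypothesis applies to it. The case where Adam owns the first variable is dual.

(2) By (1), $\Delta$ simulates $\Delta^*$.

(3) Take $h$ from Lemma 3, and obtain $u_a$ by fixing $z_{a'}=a'$ for all $a'\ne a$. This function is expressible over $\Delta$. By (1), the same gadget expresses its restriction to $A$ over $\Delta^*$. Setting $z_a=a$ gives $\mathrm{id}$, while any other value in $A$ gives a map that is not injective. So $a$ is the unique maximiser of $u_a$ on $A$. The construction of $w_b$ is dual. ∎

### 3.3 Languages That Do Not Split

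Fix $A$, $B$, $\Delta$ and $\Delta^*$ as in Lemma 5. A two-element subset of $A$ is a *link* if it equals $\arg\max u$ for a unary function $u$ of a variable of Eve that is expressible over $\Delta^*$. Links in $B$ are defined dually.

**Lemma 6.** *The links form a connected graph on $A$, and likewise on $B$.*

*Proof.* Let $A$ be partitioned into non-empty sets $S$ and $T$. We find a link that meets both.

Call $C\subseteq A$ *mixed* if it meets both $S$ and $T$ and equals $\arg\max u$ for an expressible unary function $u$. The set $A$ is mixed, as $u=0$ shows. Let $C=\arg\max u$ be a minimal mixed set.

Take $s\in C\cap S$ and $t\in C\cap T$, and put $u^\theta=\theta u_s+(1-\theta)u_t$. The difference
$$\max_{C\cap S}u^\theta-\max_{C\cap T}u^\theta$$
is continuous and piecewise linear in $\theta$, with rational coefficients. It is negative at $0$ and positive at $1$, so it vanishes at a rational $\theta\in(0,1)$.

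For large $N$, the maximisers of $Nu+u^\theta$ are the maximisers of $u^\theta$ within $C$. They form a mixed set, so $u^\theta$ is constant on $C$ by minimality. Since $s$ is the unique maximiser of $u_s$, it follows that $s$ is the unique minimiser of $u_t$ on $C$.

This holds for every $s\in C\cap S$, so $|C\cap S|=1$. By symmetry $|C\cap T|=1$, and $C$ is the required link. The statement for $B$ is dual. ∎

**Lemma 7.** *Either $\Gamma$ simulates $\mathsf{Pennies}$, or $(A,B)$ splits $\Gamma$.*

*Proof.* Consider the functions $F\in\Delta^*$ with one argument of each player, and their *mixed differences*
$$F(a;b)-F(a';b)-F(a;b')+F(a';b'),\qquad a,a'\in A,\quad b,b'\in B.$$

*Case 1: some mixed difference is non-zero.* Mixed differences add up along paths from $a$ to $a'$ and along paths from $b$ to $b'$. By Lemma 6, we may therefore assume that $\{a,a'\}$ and $\{b,b'\}$ are links. Identify both links with $\{-1,1\}$ in such a way that, on these sets,
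$$F(x;y)=c\,xy+c_1x+c_2y+c_3\qquad\text{with }c>0.$$

On $\{a,a'\}$, and up to additive constants, one of $u_a,u_{a'}$ is a positive multiple of $x$ and the other is a negative multiple. Adding a non-negative multiple of one of them cancels $c_1x$. In the same way, $w_b$ or $w_{b'}$ cancels $c_2y$. So $xy$ is the restriction to the two links of a function expressible over $\Delta^*$. By Lemma 1(2), $\Delta^*$ simulates $\mathsf{Pennies}$, and hence so does $\Gamma$.

*Case 2: all mixed differences vanish.* Let $f$ be a sorted function of $\Gamma$, and let $\bar a,\bar a'\in A^p$ and $\bar b,\bar b'\in B^q$. By changing one coordinate at a time, we can write
$$f(\bar a;\bar b)-f(\bar a';\bar b)-f(\bar a;\bar b')+f(\bar a';\bar b')$$
as a sum of mixed differences of functions obtained from $f$ by fixing arguments to constants from $A$ and $B$. Their restrictions lie in $\Delta^*$, so the sum is zero. Keeping $\bar a'$ and $\bar b'$ fixed gives (S1).

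For (S2), consider the matrix whose rows are the maps $\varphi:D\to A$ and whose columns are the triples $(f,\bar d,\bar b)$ occurring in (S2). Its entries are $f(\varphi(\bar d);\bar b)-f(\bar d;\bar b)$. Suppose that no distribution $\mu$ satisfies (S2). Then this matrix game has negative value for the row player. By the minimax theorem, and after clearing denominators, there are non-negative integers $\lambda_{f,\bar d,\bar b}$ such that
$$\sum\lambda_{f,\bar d,\bar b}\,f(\varphi(\bar d);\bar b)\ <\ \sum\lambda_{f,\bar d,\bar b}\,f(\bar d;\bar b)\qquad\text{for all }\varphi:D\to A.$$

Form an instance with a variable $x_d$ of Eve for each $d\in D$, and with $\lambda_{f,\bar d,\bar b}$ copies of the constraint $f(x_{d_1},\dots,x_{d_p};\bar b)$. This is an instance over $\Delta$ in which Adam has no variables. The assignment $x_d=d$ is strictly better than every assignment into $A$, which contradicts Lemma 5(1). So (S2) holds, and (S3) is dual. ∎

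### 3.4 Languages That Split

Now let $(A,B)$ be any pair that splits $\Gamma$. For an instance $I$, write $I(\bar x;\bar y)$ for its payoff. By (S1), it equals $I_\exists(\bar x)+I_\forall(\bar y)$ on assignments into $A$ and $B$, where $I_\exists$ and $I_\forall$ are the sums of the terms $f_\exists$ and $f_\forall$.

**Lemma 8.** *For every order of the variables, $\mathrm{val}(I)=\max I_\exists+\min I_\forall$.*

*Proof.* Let $\bar a$ maximise $I_\exists$ over $A$, and let $\bar b$ minimise $I_\forall$ over $B$. For every assignment $\bar d$ of Eve's variables in $D$, conditions (S2) and (S1) give
$$I(\bar d;\bar b)\ \le\ \mathbb E_{\varphi\sim\mu}\,I(\varphi(\bar d);\bar b)\ \le\ I(\bar a;\bar b).$$
So Adam holds the payoff to at most $I(\bar a;\bar b)$ by playing $\bar b$, whatever Eve does. Dually, Eve secures at least this amount by playing $\bar a$. ∎

**Lemma 9.** *If $\Gamma_\exists$ is hard, there is a rational $\alpha>0$ such that from a graph $G$ we can compute, in polynomial time, a rational $\beta$ and an instance over $\Gamma$ of value $\beta-\alpha\tau(G)$. If $\Gamma_\forall$ is hard, the same holds with value $\beta+\alpha\tau(G)$.*

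*Proof.* First, $\Gamma$ simulates $\Gamma_\exists$. To see this, replace each constraint $f_\exists(\bar x)$ by $f(\bar x;\bar y)$ with fresh variables $\bar y$. By Lemma 8, each replacement adds the constant $\min f_\forall$ to the value.

Apply Theorem 2 to $\Lambda=\Gamma_\exists$. By its first item, $\Lambda$ simulates $\Lambda'$. By its second item, $C$ is the Eve-core of $\Lambda'$, so $\Lambda'$ simulates $\Lambda'[C,\emptyset]$ by Lemma 4. By its third item and Lemma 1(2), this language simulates $\mathsf{Cut}$.

By Lemma 2, $\Gamma$ therefore simulates the one-player part of $\mathsf{Quad}$. It remains to note that, with $s_v=(1+x_v)/2$,
$$-\tau(G)=\max_{\bar x}\Big(-\sum_{v}s_v-\sum_{\{v,v'\}\in E(G)}(1-s_v)(1-s_{v'})\Big).$$
The second statement is dual. ∎

*Proof of Theorem 3.* The game tree of any instance can be evaluated in polynomial space. If no pair splits $\Gamma$, then $\Gamma$ simulates $\mathsf{Pennies}$ by Lemma 7. By Lemma 2, $\Gamma$ is then gap-hard and not order-independent. If some pair splits $\Gamma$, then $\Gamma$ is order-independent by Lemma 8. This proves (1) and (2).

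For the upper bounds in (3), we use Lemma 8 and Theorem 2.

- If both languages are easy, we compute both optima in polynomial time.
- If $\Gamma_\forall$ is easy, we compute $\min I_\forall$ and guess Eve's assignment. This gives membership in NP.
- If $\Gamma_\exists$ is easy, we compute $\max I_\exists$ and guess an assignment of Adam that witnesses $\mathrm{val}(I)<k$. This gives membership in coNP.
- In general, both optima are multiples of a fixed rational and have absolute value $O(|I|)$. Binary search finds them with logarithmically many NP queries.

For the lower bounds, Lemma 9 gives NP-hardness when $\Gamma_\exists$ is hard and coNP-hardness when $\Gamma_\forall$ is hard. If both are hard, apply its first statement to $G$ and its second to $H$. Take a disjoint union of constantly many copies of the two instances, so that the two coefficients agree. Its value is $\beta'+\alpha'(\tau(H)-\tau(G))$ for known $\beta'$ and $\alpha'>0$. Comparing this value with $\beta'$ decides whether $\tau(G)\le\tau(H)$.

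Finally, there are finitely many pairs $(A,B)$. For each of them, (S1), (S2), (S3) and easiness amount to the solvability of explicit finite systems of linear inequalities. So all conditions are decidable. ∎

## 4 MAX-QSAT and Maximum Generalised Reachability

### 4.1 The Boolean Case

On two elements, the three intermediate cases do not arise. We call a function *additive* if it has the form $c_0+\sum_i c_ix_i$.

**Theorem 4.** *Let $\Gamma$ be a finite set of rational-valued functions on $\{0,1\}$. Then $\mathsf{MaxQCSP}(\Gamma)$ is in P if all its functions are non-decreasing, all are non-increasing, or all are additive. Otherwise it is PSPACE-complete and $\Gamma$ is gap-hard.*

*Proof.* In the first two cases, each player has an optimal constant strategy. In the third, the variables can be optimised separately.

By Theorem 3, it remains to show that if a pair $(A,B)$ splits $\Gamma$, then one of the three cases holds.

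Suppose that $A=B=\{0,1\}$. Give Eve only the $i$-th argument of a function $f$. By (S1), the effect of changing this argument does not depend on the other arguments. This holds for every $i$, so $f$ is additive.

Otherwise one of the two sets is a singleton. The list of three cases is invariant under duality and under exchanging $0$ and $1$, so we may assume that $B=\{0\}$.

If $A=\{0\}$, then (S2), with all arguments given to Eve, says that $f(0,\dots,0)$ is the maximum of $f$. Dually, (S3) says that it is the minimum. So every $f$ is constant.

If $1\in A$, take any tuple $\bar d$ and give Eve the arguments where $\bar d$ is $1$. Then (S3) says that $f(\bar d)\le f(\bar d')$ for all $\bar d'\ge\bar d$. So every $f$ is non-decreasing. ∎

**Corollary 1.** *Fix a finite set of types of non-empty clauses, where a type specifies the numbers of positive and of negative literals. MAX-QSAT over these types, with repetitions allowed, is in P if all literals are positive, all literals are negative, or all clauses have one literal. Otherwise it is PSPACE-complete and gap-hard.*

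For instance, MAX-QSAT is PSPACE-hard to approximate when every clause is an implication $x\to y$.

### 4.2 Games on Graphs

An *arena* is a finite directed graph without dead ends whose vertices are divided between Eve and Adam. A token starts at a given vertex, and the owner of the current vertex moves it along an edge, forever. Each play assigns to a vertex the value $1$ if it is visited and $0$ otherwise. So constraints over a Boolean language $\Gamma$ can be applied to vertices.

> **MaxVisit($\Gamma$):** Given an arena, a start vertex, a list of constraints over $\Gamma$ on the vertices, and $k\in\mathbb Q$, can Eve ensure that the sum of the constraints is at least $k$?

For $\Gamma=\{x_1\lor\dots\lor x_r\}$, this is MaxGenReach with target sets of size at most $r$, listed with multiplicity.

Wang et al. [13, Theorem 1] consider arenas with non-negative integer weights on the vertices. They prove that it is NP-complete to decide whether Adam can keep the total weight of the visited vertices at most a given bound, with hardness already for constant weights. In particular, their theorem places MaxGenReach with singleton targets in coNP, a case listed as open in [1]. The first two items below follow directly from it. The third shows that no other non-trivial language escapes PSPACE-hardness.

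**Theorem 5.** *Let $\Gamma$ be a finite set of rational-valued functions on $\{0,1\}$, not all constant. Then $\mathsf{MaxVisit}(\Gamma)$ is*

1. *coNP-complete if all its functions are additive and non-decreasing;*
2. *NP-complete if all its functions are additive and non-increasing;*
3. *PSPACE-complete otherwise.*

*Proof.* We first show membership in PSPACE. For a set $S$ of vertices, let $W(S)$ be the set of $v\in S$ from which Eve wins when exactly $S$ has been visited so far. A move to $v'\notin S$ wins for her exactly when $v'\in W(S\cup\{v'\})$. Staying in $S$ forever wins for her exactly when the payoff of $S$ is at least $k$. Given this information, $W(S)$ is found by solving a reachability or safety game. The recursion depth is at most the number of vertices, so polynomial space suffices.

For the lower bounds we use the arena of a quantifier prefix from [6]. It has vertices $i$, $x_i$ and $\neg x_i$ for $1\le i\le n$, and a sink $n+1$. The play starts at $1$. The owner of the $i$-th variable moves from $i$ to $x_i$ or $\neg x_i$, and both lead to $i+1$.

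Suppose that some $f\in\Gamma$ is not additive. Let $\Gamma'$ consist of the functions obtained from $f$ by negating any set of arguments. As $f$ is not constant, $f(\bar x)$ and $f(\neg\bar x)$ are neither both non-decreasing nor both non-increasing. So $\mathsf{MaxQCSP}(\Gamma')$ is PSPACE-hard by Theorem 4. The arena above reduces it to $\mathsf{MaxVisit}(\Gamma)$, with the vertex $\neg x_i$ standing for a negated argument.

Now suppose that all functions are additive. Up to a constant, the payoff is the total weight of the visited vertices. Conversely, we can add any coefficient $c_i$ with $i\ge1$ of a function in $\Gamma$ to the weight of any vertex, by filling the other arguments with an unreachable vertex. If all these coefficients are non-negative, (1) follows from [13]. If all are non-positive, (2) follows by exchanging the players and using determinacy.

If coefficients of both signs occur, we can realise all polynomially bounded integer weights, up to a common positive factor. Given a quantified CNF formula with $n\ge1$ variables, modify the arena of its prefix as follows.

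- The vertex $n+1$ belongs to Adam and has weight $n$. Its successors are new vertices of Eve, one for each clause.
- The successors of a clause vertex are the literals of that clause.
- Each literal vertex belongs to Eve, has weight $-1$, and has an extra edge to a new sink.

All other weights are $0$. A play that never reaches $n+1$ has negative total weight. A play that reaches $n+1$ has total weight $0$ at that moment, and keeps this weight exactly when it visits no further literal vertex.

If the formula is true, Eve first plays so that the assignment satisfies it. She then answers Adam's clause with a visited literal and moves to the sink. If the formula is false, Adam plays so that some clause is falsified and selects it, which forces a visit to a new literal. So Eve can ensure total weight at least $0$ if and only if the formula is true. ∎

## 5 Discussion

We have classified quantified maximum constraint satisfaction for all finite rational-valued languages on finite domains. Either the players can be separated, and the problem lies in $\Theta_2^p$, or the language simulates matching pennies, and even approximation is PSPACE-hard. In particular, unless the polynomial hierarchy collapses, no such language gives a problem complete for $\Sigma_j^p$ or $\Pi_j^p$ with $j\ge2$.

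Three questions lie outside our results. The first concerns hard constraints, modelled by the payoff $-\infty$. Lemma 4 relies on payoffs being bounded, and an extension would have to include the classification of quantified constraint satisfaction itself.

The second is the exact complexity for a fixed number of alternations. Our simulations add quantifier blocks at both ends of the prefix, so they do not locate the problem at a precise level of the polynomial hierarchy.

The third is the analogue of MaxGenReachPromise [1], in which Eve names in advance the constraints that she will satisfy. This objective is no longer a sum of local payoffs, so our gadgets do not apply to it directly.
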